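# No Fixed Palette Suffices: Limits of Greedy 1-WL Decoding for Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential neural solvers color a graph one node at a time, using the colors already placed to separate nodes that message passing alone cannot. One such solver, Scone (Pellizzoni & Weber, 2026), can optimally color all bipartite and chordal graphs of bounded degree. Since each step can break more symmetry, one may hope that a few spare colors extend this guarantee to all graphs. In this paper, we show that no number of spare colors depending only on the chromatic number does so.

We study greedy decoders that see the 1-WL labels of the graph with all colored nodes individualized, and that may use any node order, memory and computation. For every $k$, we construct triangle-free **4-colorable** graphs, of degree bounded in terms of $k$, on which every such decoder with $k$ colors leaves linearly many monochromatic edges, except with exponentially small probability over a random numbering of the nodes. On 5-colorable graphs with $n$ nodes, $\Omega(\log\log n)$ colors can be necessary. Finally, deterministic decoders that follow Scone's most-constrained-first order lose a factor $\Omega(n^{1/40})$ on some perfect graphs. The bounds are unconditional. They do not cover beam search or random node features.

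## 1 Introduction

A proper $k$-coloring gives each node of a graph one of $k$ colors so that the two ends of every edge differ. When the optimum $\chi(G)$ is out of reach, the usual relaxation is a larger palette. A basic question about any coloring method is therefore whether it succeeds with a number of colors that depends only on $\chi(G)$.

Pellizzoni & Weber (2026) proposed Scone, which repeatedly runs a graph neural network (GNN) on the current partial coloring and commits to the color of one more node. They show that sequential decoding can solve every colorable instance of bounded size if the predictor separates all rooted isomorphism types (their Theorem 5). Their message-passing predictor is weaker, being bounded by the 1-dimensional Weisfeiler–Leman algorithm (1-WL). For it, they state guarantees on cover-amenable families (their Theorem 3) and on cycles, chordal graphs and bipartite graphs of bounded degree (their Theorem 4).

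We ask how far these guarantees extend when spare colors are allowed. The standard examples of indistinguishable graphs do not answer this. At the price of one color, a decoder can mark a whole maximal independent set, which often makes all nodes distinguishable. A lower bound must make the decoder pay for information again and again, without raising the chromatic number.

**Related Work** Message-passing GNNs are bounded by 1-WL (Morris et al., 2019; Xu et al., 2019). The closest lower bound we know for sequential neural solvers is by Peltonen & Wattenhofer (2026), who construct satisfiable and unsatisfiable formulas that remain indistinguishable after linearly many variables are assigned. That result concerns exact satisfiability and has no counterpart of spare colors. For approximate coloring, Atserias & Dalmau (2022) rule out local consistency algorithms, and Dawar & Molnár (2025) show that fixed-point logic with counting cannot separate 3-colorable graphs from graphs that are not $k$-colorable. Those models cannot make an unbounded number of arbitrary choices, whereas a decoder eventually individualizes every node. Coloring 3-colorable graphs with any fixed palette was recently reported to be NP-hard (OpenAI, 2026). This does not bound expressivity, where the size of the network is unrestricted. Appendix B credits the techniques we use.

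**Contributions** We prove three lower bounds on greedy decoding. Each holds for every depth, width and parameter setting of Scone.

- For every $k$, there are 4-colorable graphs that a 1-WL decoder almost never colors properly with $k$ colors, even if it chooses its own node order and is designed for that one graph (Theorem 1). The guarantee for bipartite graphs thus has no analogue for chromatic number four, with any palette.
- For 5-colorable graphs, the same method shows that $\Omega(\log\log n)$ colors can be needed (Theorem 2).
- Chordal and bipartite graphs are perfect. On general perfect graphs, deterministic most-constrained-first decoders can need $\Omega(n^{1/40})$ times the optimal number of colors (Theorem 3).

## 2 Preliminaries

**Graph coloring** We write $[k]=\{1,\dots,k\}$. The *saturation* of an uncolored node is the number of distinct colors on its neighbors. The *join* of disjoint graphs adds all edges between them. To *substitute* a graph $H$ for a node $u$ is to replace $u$ by $H$ and join all of $H$ to the former neighbors of $u$. A graph is *perfect* if its chromatic and clique numbers agree on every induced subgraph. Substituting a perfect graph into a perfect graph gives a perfect graph (Lovász, 1972).

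**Views** Let $V$ be a set of named nodes, divided into named *blocks*. There is a single block unless stated otherwise. Let $G$ be a graph on $V$ and $h$ a sequence of distinct nodes. The label $\mathrm{WL}^0(v)$ records the block of $v$ and its position in $h$, or $0$ if it is absent. Then
$$
\mathrm{WL}^{\ell+1}(v)=\Big(\mathrm{WL}^{\ell}(v),\ \{\!\{\mathrm{WL}^{\ell}(w): w\in\mathcal N_G(v)\}\!\}\Big).
$$
The table of these labels, for all $v$ and $\ell$, is $\mathrm{View}(G,h)$. The *initial view* is the one with $h$ empty.

A partition of $V$ is *equitable* if, for any cells $X,Y$, all nodes of $X$ have the same number of neighbors in $Y$. We use the following standard fact.

> **(E)** $\mathrm{View}(G,h)=\mathrm{View}(G',h)$ if and only if some partition refining the labels $\mathrm{WL}^0$ is equitable in both graphs, with the same neighbor counts.

For "only if", take the stable 1-WL partition. For "if", use induction on $\ell$.

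**Decoders** A *WL decoder* with $k$ colors starts from the empty coloring. At each step it receives $\mathrm{View}(G,h)$, where $h$ lists the nodes colored so far, and irrevocably gives one uncolored node a color in $[k]$. Its choice is an arbitrary function of everything it has seen and of random bits independent of $G$. It is an *MCF decoder* if, in every run that ends in a proper coloring, it always selects a node of maximum saturation.

Greedy decoding with Scone is a WL decoder for every parameter setting. Indeed, all scores, degrees and saturations are determined by the view and the earlier color choices. Ties may be broken by node index or at random. It is also an MCF decoder, with or without forced assignments: a forced node has saturation $k-1$, and a run in which an uncolored node reaches saturation $k$ must fail.

## 3 Graph Coloring with Spare Colors

We build the hard graphs in levels. Each level contains many parts that look alike. One part hides the previous level, and the others are bipartite decoys. The decoder learns which is which only by coloring nodes inside the parts, and doing so makes a color unavailable in a part it has not yet entered.

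### 3.1 A coloring game

Let $\mathcal F$ be a family of graphs with the same nodes and blocks, and give each block a list of allowed colors. In the *game on $\mathcal F$*, Painter colors the nodes one at a time, in any order. Before each move, and once more at the end, Adversary announces a view. Some member of $\mathcal F$ must be consistent with all announcements, and the last view determines this member. Adversary wins if the coloring is improper on it or violates a list.

If Adversary has a winning strategy with all lists equal to $[k]$, then every deterministic WL decoder with $k$ colors fails on some member. Showing block names to Painter only helps Painter. The next lemma lets Adversary play smaller games inside a larger graph.

**Lemma 1.** *Let $W_1,\dots,W_r\subseteq V$ be disjoint. Divide each $W_i$ into its own blocks, each contained in a block of $V$. Let $G,G'$ be graphs on $V$ that differ only inside the sets $W_i$, and in which every node outside $W_i$ is adjacent to all or none of each block of $W_i$. If*
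$$
\mathrm{View}(G[W_i],h|_{W_i})=\mathrm{View}(G'[W_i],h|_{W_i})\quad\text{for all } i,
$$
*then $\mathrm{View}(G,h)=\mathrm{View}(G',h)$.*

### 3.2 Blocking one color

A *fibered family* has a base graph $B$, an even integer $f\ge2$, and an integer $d_{uv}\in[f]$ for each edge $uv$ of $B$. Its members have node set $V(B)\times[f]$, and the blocks are the *fibers* $\{u\}\times[f]$. In each member, the fibers over an edge $uv$ are connected by a $d_{uv}$-regular bipartite graph, and there are no other edges. By (E), all graphs with these parameters have the same initial view. They are triangle-free if $B$ is.

For $q\in\{4,5\}$, call the family *$q$-good* if every member has a proper $q$-coloring in which **each fiber misses one of the colors $1,2,3$**. This invariant will keep the chromatic number fixed.

**Decoys** For even $g\ge2f$, the *decoy* $D_g$ has base $B$ and fibers of size $g$. Split each fiber into equal halves, called side $0$ and side $1$. For each edge $uv$, connect each half over $u$ to the opposite half over $v$ by a $d_{uv}$-regular bipartite graph. Thus $D_g$ is bipartite, whatever $B$ is.

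**Connecting the copies** Fix $k$ and a nonempty *target* $T\subseteq V(B)$. Put $m=|V(B)|$ and $N=2(512k^2m^3)^4$. Take $2N$ disjoint copies of $B$, on the nodes $V(B)\times[2N]$. Call the nodes in $T\times[N]$ *right* and all others *left*.

**Lemma 2.** *There is a set $K$ of edges between left and right nodes with the following properties.*

1. *Any set of $N/(4k)$ left nodes and any set of $N/(4k)$ right nodes are joined by an edge of $K$.*
2. *Contracting each copy of $B$ to a point turns $K$ into a multigraph with no cycle of length at most $4$. Loops and parallel edges count as cycles.*

Let $B'$ consist of the $2N$ copies together with $K$. By property 2, $B'$ is triangle-free if $B$ is.

We define a fibered family $\Phi_T(\mathcal F)$ with base $B'$ and fiber size $3f$. In every member, the two fibers over each edge of $K$ are completely joined. The members are as follows.

- The graph $G_0$ has the decoy $D_{3f}$ over every copy of $B$.
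- For $i\in[2N]$ and $H\in\mathcal F$, the graph $G_{i,H}$ is obtained from $G_0$ by replacing the decoy over copy $i$ by the disjoint union $H\sqcup D_{2f}$. Here $H$ occupies the first $f$ nodes of each fiber.

This operation costs Painter one color on the target, but costs a good coloring nothing.

**Lemma 3.** *Let $P\subseteq[k]$, and let $L(u)\subseteq P$ be lists for the fibers of $\mathcal F$. Suppose that for every $a\in P$, Adversary wins on $\mathcal F$ after $a$ is deleted from the lists of all $u\in T$. Then Adversary wins on $\Phi_T(\mathcal F)$ with the lists $L'(u,i)=L(u)$.*

**Lemma 4.** *If $\mathcal F$ is 5-good, so is $\Phi_T(\mathcal F)$. If $\mathcal F$ is 4-good and $T$ is independent in $B$, then $\Phi_T(\mathcal F)$ is 4-good.*

### 3.3 No palette suffices

To stay 4-colorable, we may only use independent targets. We therefore block many independent sets in turn, and apply the pigeonhole principle to find a whole subinstance that has lost a common color. Taking disjoint unions then turns the hard family into a single hard graph.

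**Theorem 1.** *For every $k$ there are constants $\Delta$ and $c>0$, and arbitrarily large triangle-free 4-colorable graphs $G$ of maximum degree at most $\Delta$, with the following property. Number the $n$ nodes of $G$ uniformly at random. Then every WL decoder with $k$ colors leaves at least $cn$ monochromatic edges with probability at least $1-e^{-cn}$.*

The graph is chosen before the decoder, so training on $G$ itself does not help. By a union bound, an ensemble of up to $e^{cn/2}$ greedy runs that exchange no information also fails with high probability. The components of $G$ have size bounded in terms of $k$, so exhaustive search 4-colors $G$ in linear time for fixed $k$. The failure is caused only by what the decoder can see before it commits.

With five colors, the target can be the whole base, and one level per color is enough.

**Theorem 2.** *For every $k$ there is a triangle-free 5-colorable graph with $n\le 2^{2^{O(k)}}$ nodes on which, under a uniformly random numbering, every WL decoder with $k$ colors finds a proper coloring with probability at most $e^{-\sqrt n}$.*

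## 4 The Most-Constrained-First Order

The previous bounds allow any node order. Scone's order has a further weakness: it can force the decoder to finish one region before examining the next. This gives a polynomial lower bound.

Let $\mathcal P_0$ consist of the one-node graph. To define $\mathcal P_{j+1}$, call a position filled by an arbitrary member of $\mathcal P_j$ a *slot*. Fix one join $J_0$ of four members of $\mathcal P_j$. Its *bipartite double cover* has nodes $V(J_0)\times\{0,1\}$, with $(u,0)$ adjacent to $(v,1)$ whenever $u$ and $v$ are adjacent in $J_0$.

A *wing* is built from the triangular prism with triangles $A_0A_1A_2$ and $Z_0Z_1Z_2$ and edges $A_iZ_i$, by substituting:

- a join of three slots for $A_0$;
- one slot for each of $A_1$, $A_2$ and $Z_0$;
- the *heavy* graph $J\sqcup J_0$, where $J$ is a join of four slots, for one of $Z_1,Z_2$;
- the bipartite double cover of $J_0$ for the other.

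The last two graphs use the same node set $V(J_0)\times\{0,1\}$, with $J$ and $J_0$ on the two halves. A member of $\mathcal P_{j+1}$ consists of two wings and one further node, adjacent to all of $A_0$ in both wings. The family contains all choices of slots and heavy sides.

The decoder must enter some wing through $A_0$. Unless it wastes many colors, it then has to color $A_1$, $A_2$ and $Z_0$ before learning which side is heavy. It would like $Z_0$ to reuse the colors of the $A_i$ on the heavy side, but it cannot do this for both sides.

**Theorem 3.** *The members of $\mathcal P_j$ are connected perfect graphs with $n\le45^j$ nodes and chromatic number at most $\frac32\,5^j$. Every deterministic MCF decoder with fewer than $(11/2)^j$ colors fails on one of them. In particular, a palette that suffices for all of $\mathcal P_j$ has size at least $\frac23\,n^{1/40}\max_{G\in\mathcal P_j}\chi(G)$.*

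## 5 Conclusions

Greedy 1-WL decoding can be optimal on bipartite graphs, but no fixed palette suffices for all 4-colorable graphs. With a deterministic most-constrained-first order, it also loses a polynomial factor on perfect graphs. These limits hold for all parameters, so more depth, width or training data cannot remove them. A broader guarantee needs something outside this model, such as search, revision of earlier colors, or a predictor stronger than 1-WL.

# Appendix

## A Limitations and Future Work

We do not know whether a fixed palette suffices for WL decoders on all 3-colorable graphs. This is the only chromatic number left open.

Our model excludes beam search, where pruning passes information between trajectories. It also excludes predictors that propagate node identifiers or random features, and higher-order predictors.

The constants in Theorem 1 deteriorate very quickly with $k$. The theorem limits possible guarantees and does not predict benchmark performance. We do not claim that the rates in Theorems 2 and 3 are optimal.

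## B Additional related work

**Online coloring.** Online algorithms need unboundedly many colors even on forests (Bean, 1976; Gyárfás & Lehel, 1988), and our removal of one color at a time follows the spirit of those proofs. Online lower bounds also hold when the graph is known up to isomorphism (Halldórsson, 2000). They do not transfer to decoders, which choose their order, see the uncolored part through 1-WL, and can color forests optimally.

**Saturation order.** Spinrad & Vijayan (1985) give 3-colorable graphs on which Dsatur can use linearly many colors. That bound concerns one color rule, while Theorem 3 covers every deterministic rule based on views. Amplifying a constant gap by recursive substitution follows Bartal et al. (1996).

**Tools.** The indistinguishability of covers goes back to Angluin (1980). Lemma 2 uses the deletion method of Erdős (1959). Indexing copies by subsets, so that the pigeonhole principle selects one, is the device of Descartes (1954).

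## C Proofs

### C.1 Section 3

**Proof of Lemma 1.** By (E), each $W_i$ has a partition that refines its initial labels and is equitable in $G[W_i]$ and $G'[W_i]$ with the same counts. Combine these partitions, and make every remaining node a singleton. The result refines the initial labels on $V$.

Two cells inside the same $W_i$ have the required counts by construction. Any other two cells are either completely joined or have no edge between them, in the same way in $G$ and $G'$. Now apply (E). ∎

**Proof of Lemma 2.** Put $C=256k^2m$, so that $N=2(2Cm^2)^4$, a multiple of $4k$. Include each left–right pair independently with probability $p=C/N$.

Between given left and right sets of size $N/(4k)$, the expected number of edges is $16mN$. By the Chernoff bound, there are at most $8mN$ with probability at most $e^{-2mN}$. There are at most $2^{2mN}$ pairs of sets. So with probability greater than $1/2$, every pair spans more than $8mN$ edges.

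The expected number of cycles of length at most $4$ in the contracted multigraph is at most
$$
\sum_{j=1}^4(2N)^j(m^2p)^j\le4(2Cm^2)^4=2N.
$$
By Markov's inequality, there are at most $4N$ with probability at least $1/2$. Take an outcome with both properties, and delete one edge from each short cycle. Every pair of sets still spans an edge. ∎

**Proof of Lemma 3.** Call a copy of $B$ *touched* once a node over it has been colored. Adversary announces the views of $G_0$ until exactly $N/2$ copies are touched. We may assume that Painter respects the lists.

Choose one colored node over each touched copy. Classify these nodes by their color and by whether their base node is left or right. There are at most $2k$ classes. Hence there are a color $a\in P$ and a set $X$ of $N/(4k)$ base nodes, all left or all right, whose fibers each contain a node of color $a$.

Call a base node *blocked* if it has a $K$-neighbor in $X$. Every node in its fiber is then adjacent to a node of color $a$. By Lemma 2, fewer than $N/(4k)$ base nodes of the kind opposite to $X$ are unblocked.

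- If $X$ is left, consider the copies $i\le N$, whose sets $T\times\{i\}$ are right.
- If $X$ is right, consider the copies $i>N$, whose sets $T\times\{i\}$ are left.

In either case, at most $N/2$ of these $N$ copies are touched, and fewer than $N/4$ have an unblocked node in $T\times\{i\}$. Fix an untouched copy $i$ in which all of $T\times\{i\}$ is blocked.

For every $H\in\mathcal F$, the graphs $D_{3f}$ and $H\sqcup D_{2f}$ have the same initial view. Edges leaving copy $i$ join whole fibers. By Lemma 1, all views announced so far are therefore also views of $G_{i,H}$, for every $H$.

Let $W$ be the node set reserved for $H$ over copy $i$. None of its nodes is colored yet. Adversary now treats Painter's moves in $W$ as a game on $\mathcal F$, and follows the winning strategy for the lists with $a$ deleted on $T$. By Lemma 1, the history and the view in this inner game determine a view of the whole graph, which Adversary announces.

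At the end, the inner game has determined some $H$, and all announcements agree with $G_{i,H}$. Since Adversary wins the inner game, Painter has colored $H$ improperly, violated a list $L(u)$, or used $a$ in $W$ over $T$. The last case creates a monochromatic edge, because these fibers are blocked. ∎

**Proof of Lemma 4.** We color $G_{i,H}$. Take a good coloring of $H$, and let $\mu(u)\in\{1,2,3\}$ be a color missing from its fiber over $u$.

*Copy $i$.* Keep this coloring on $H$. In the accompanying $D_{2f}$, give side $0$ the color $4$, and give side $1$ over $u$ any color in $\{1,2,3\}\setminus\{\mu(u)\}$. This is proper, and the whole fiber over $(u,i)$ misses $\mu(u)$.

*Special nodes.* Call a base node $x$ *special* if it has a $K$-neighbor $(u,i)$. By property 2 of Lemma 2, this neighbor is unique, $x$ lies outside copy $i$, and distinct special nodes lie in distinct copies. Give the entire fiber over $x$ the color $\gamma(x)=\mu(u)$.

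Say that $x$ *affects* a copy $j\ne i$ if that copy contains $x$ or a $K$-neighbor of $x$. Each copy is affected by at most one special node. Otherwise the contracted multigraph would contain two distinct paths of length at most $2$ from $i$ to $j$, and hence a cycle of length at most $4$. Put $\gamma_j=\gamma(x)$ if $x$ affects copy $j$, and $\gamma_j=3$ if no special node does.

*Remaining fibers.* Over a nonspecial left node of copy $j\neq i$, give sides $0$ and $1$ the smaller and the larger color of $\{1,2,3\}\setminus\{\gamma_j\}$, respectively. Over a nonspecial right node, give them the colors $4$ and $5$. If $T$ is independent, give both sides the color $4$ instead.

We check the edges over a copy $j\ne i$.

- If one end lies over a special node, it has color $\gamma_j$, which appears on no other fiber of the copy.
- Otherwise, if one end is left and the other right, they use disjoint palettes.
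- Otherwise, the ends are of the same kind and on opposite sides of the decoy, so their colors differ. When $T$ is independent, the case of two right ends does not occur.

Next we check the edges over $K$.

- An edge at $(u,i)$ leads to a special fiber of color $\mu(u)$, which the fiber over $(u,i)$ misses.
- Two special nodes are never $K$-neighbors, since both would affect the copy containing either one.
- If a special node $x$ has a nonspecial neighbor in copy $j\ne i$, then $\gamma_j=\gamma(x)$, and the neighbor's fiber avoids this color.
- Every other edge joins a nonspecial left fiber to a nonspecial right fiber, and these use disjoint palettes.

The coloring is thus proper. Every fiber outside copy $i$ has at most two colors, so it misses one of $1,2,3$. Color $5$ is unused if $H$ avoids it and $T$ is independent. For $G_0$, use the rule for remaining fibers everywhere, with no special nodes. ∎

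We now iterate the construction.

**Lemma 5.** *For every $k$ there is a 4-good fibered family with triangle-free base on which Adversary wins with all lists equal to $[k]$.*

*Proof.* We show by induction on $s\le k$ that there is a 4-good family $\mathcal F_s$ with triangle-free base on which Adversary wins whenever all lists equal a set $P\subseteq[k]$ of size $s$. For $s=0$, take a one-node base and $f=2$. Any move violates the empty list.

Let $s<k$, and let the base of $\mathcal F_s$ have node set $[m]$. Put $Q=km$. Let $\mathcal Y_0$ be the family of all disjoint unions that contain one member of $\mathcal F_s$ for each $m$-element subset of $[Q]$. It is fibered and 4-good. In the part indexed by $\{t_1<\dots<t_m\}$, give base node $u$ the *type* $t_u$. No base edge joins two nodes of the same type.

For $j=1,\dots,Q$, let $T_j$ be the set of base nodes of type $j$ in $\mathcal Y_{j-1}$, and put
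$$
\mathcal Y_j=\Phi_{T_j}(\mathcal Y_{j-1}).
$$
Copies of a node inherit its type. Every edge of the set $K$ added at step $t$ has an end of type $t$. Hence no edge joins two nodes of type $j$ before step $j$, and $T_j$ is independent. By Lemma 4, all $\mathcal Y_j$ are 4-good. Their bases are triangle-free.

Fix $P\subseteq[k]$ of size $s+1$. We claim that for each $j\in\{0,\dots,Q\}$ and all $a_{j+1},\dots,a_Q\in P$, Adversary wins on $\mathcal Y_j$ with list $P$ on the types $t\le j$ and list $P\setminus\{a_t\}$ on each type $t>j$.

For $j=0$, some $m$ of the $km$ colors $a_t$ equal a single color $a$. The part indexed by these $m$ types has all lists equal to $P\setminus\{a\}$. Adversary fixes the other parts arbitrarily and wins in this one, by the hypothesis on $\mathcal F_s$ and Lemma 1. The step from $j-1$ to $j$ is Lemma 3, with $a_j$ as the deleted color.

The case $j=Q$ shows that we can take $\mathcal F_{s+1}=\mathcal Y_Q$. ∎

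The next lemma passes from a family to a single graph, and from deterministic to randomized decoders.

**Lemma 6.** *Suppose that Adversary wins on $\mathcal F$ with all lists equal to $[k]$, and let $M=|\mathcal F|$. For every $r$ there is a disjoint union $G$ of $r$ members of $\mathcal F$ such that, for every WL decoder with $k$ colors and a uniformly random numbering of $G$,*
$$
\Pr\Big[\text{at most } \tfrac{r}{2M}\text{ edges are monochromatic}\Big]\le(r+1)^M e^{-r/(8M)}.
$$

*Proof.* By conditioning on its random bits, we may assume that the decoder is deterministic. First run it on the disjoint union of independent uniform members $H_1,\dots,H_r$, placed on fixed node sets. Show it the separate views of all the $H_j$, which determine its own view by Lemma 1. Let $I_j$ indicate that $H_j$ ends up improperly colored, and put $Z=\sum_j I_j$.

The inputs consistent with any transcript form a product set. So, given the transcript, the $H_j$ are independent, and each is uniform among the members consistent with its own views.

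Let $p_j$ be the largest conditional expectation of $e^{-I_j}$ that any Painter strategy can achieve by continuing on $H_j$ alone. A move in $H_j$ changes only $p_j$, and by maximality it does not increase $p_j$ in expectation. Thus $\prod_jp_j$ is a supermartingale with final value $e^{-Z}$.

Every deterministic strategy fails on at least one member, so initially $p_j\le1-(1-e^{-1})/M$. By Markov's inequality,
$$
\Pr\big[Z\le \tfrac r{2M}\big]\le e^{r/(2M)}\,\mathbb E[e^{-Z}]\le e^{-(1/2-1/e)r/M}\le e^{-r/(8M)}.
$$

The multiset $\{\!\{H_1,\dots,H_r\}\!\}$ takes at most $(r+1)^M$ values. Let $G$ be the union given by a most likely value. This choice does not depend on the decoder. Conditioning on this value multiplies the bound by at most $(r+1)^M$, and makes the input isomorphic to $G$.

Finally, a decoder composed with a fixed renumbering of the nodes is again a decoder. Averaging over all renumberings gives the bound for a uniformly random numbering of $G$. The number of monochromatic edges is at least $Z$, which proves the lemma. ∎

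**Proof of Theorem 1.** Apply Lemma 6 to the family of Lemma 5, whose members have, say, $n_0$ nodes. The graph $G$ is triangle-free and 4-colorable, with $n=rn_0$ nodes and maximum degree at most $\Delta=n_0$. For all large $r$, the probability in Lemma 6 is at most $e^{-r/(16M)}$. Take $c=1/(16Mn_0)$. ∎

**Proof of Theorem 2.** Start with a one-node base and $f=2$. Apply $\Phi_T$ a total of $k$ times, each time with $T$ equal to the whole base. The base stays triangle-free, and the family stays 5-good by Lemma 4. By Lemma 3 and induction, after $s$ steps Adversary wins whenever all lists equal a set $P\subseteq[k]$ of size $s$.

One step takes the base size from $m$ to $m'=2Nm=2^{38}k^8m^{13}$, so $16km'\le(16km)^{13}$. The final members therefore have
$$
n_0\le2\cdot3^k(16k)^{13^k}=2^{2^{O(k)}}
$$
nodes. One step multiplies the number of nodes by $6N$ and takes the number of members from $M$ to $2NM+1$. Hence the final family has $M\le n_0$ members.

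Apply Lemma 6 with $r=Cn_0^3$, for a sufficiently large absolute integer constant $C$. Then $n=rn_0\le 2^{2^{O(k)}}$, and the success probability is at most
$$
(r+1)^Me^{-r/(8M)}\le e^{-r/(16n_0)}\le e^{-\sqrt n}.\qquad∎
$$

### C.2 Section 4

**Proof of Theorem 3.**

*Structure.* The prism is the complement of a 6-cycle and is perfect. Connecting two prisms through a new node preserves perfection, since both new edges are bridges. Joins, disjoint unions and substitutions of perfect graphs are perfect, and the double cover is bipartite. By induction, all members of $\mathcal P_j$ are perfect. They are connected by construction.

Their size satisfies $n_{j+1}=2(3+3+16)n_j+1\le45n_j$. Let $c_j$ be the largest clique number in $\mathcal P_j$. The triangle $A_0A_1A_2$ and each edge $A_iZ_i$ give cliques of size at most $5c_j$. The triangle $Z_0Z_1Z_2$ gives at most $5c_j+2$, and the connecting node at most $3c_j+1$. Hence $c_{j+1}\le5c_j+2$, and $c_j\le\frac32\,5^j-\frac12$.

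*Initial views.* All members of $\mathcal P_j$ have the same initial view. Indeed, assume this for $j$. By Lemma 1, all joins $J$ have the initial view of $J_0$. In both $J\sqcup J_0$ and the double cover, node $(v,b)$ therefore gets the labels of $v$ in $J_0$. Lemma 1 now gives the claim for $j+1$.

*Adversary's strategy.* Call a play *legal* if Painter keeps the coloring proper and always selects a node of maximum saturation. We show by induction that Adversary can force every complete legal play on $\mathcal P_j$ to use at least $F_j=(11/2)^j$ colors. This is clear for $j=0$. Consider a legal play on $\mathcal P_{j+1}$, and write $F=F_j$.

All nodes of a slot see the same colors outside the slot, and by properness none of these colors occurs inside it. Their saturations thus exceed their saturations within the slot by a common amount. So the moves in each slot form a legal play on $\mathcal P_j$. By Lemma 1, Adversary can run the inductive strategy in several slots simultaneously. Each such slot carries at least $F$ colors once it is finished.

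Adversary selects a wing that does not contain Painter's first node, and fixes the other wing arbitrarily. In the selected wing, Adversary runs the inductive strategy in the six slots of $A_0,A_1,A_2,Z_0$. By Lemma 1, the heavy side and the slots of $J$ can remain undecided until Painter first selects a node $v\in Z_1\cup Z_2$. Say that $v\in Z_i$. Let $U(X)$ be the set of colors on $X$ just before this move. The saturation of $v$ is $|U(A_i)\cup U(Z_0)|$.

The graph is connected, so every selected node after the first has a colored neighbor. Painter therefore entered the wing through $A_0$.

Moreover, $A_0$ is already finished. Otherwise, since $A_0$ is connected, some uncolored node of $A_0$ has a colored neighbor in $A_0$. This node sees all of $U(A_i)\cup U(Z_0)$. It also sees the color of that neighbor, which by properness lies outside this set. Its saturation then exceeds that of $v$, a contradiction. As $A_0$ is a join of three slots, $|U(A_0)|\ge3F$.

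There are now two cases.

1. *Some node of $A_1\cup A_2\cup Z_0$ is uncolored.* Its saturation is at least $3F$, so $|U(A_i)\cup U(Z_0)|\ge3F$. These colors are disjoint from $U(A_0)$. Painter has already used at least $6F$ colors, and Adversary continues with any consistent member.

2. *The sets $A_1$, $A_2$ and $Z_0$ are finished.* Each carries at least $F$ colors, and $U(A_1)\cap U(A_2)=\emptyset$. Therefore
$$
|U(A_1)\cup U(Z_0)|+|U(A_2)\cup U(Z_0)|\ge|U(A_1)|+|U(A_2)|+|U(Z_0)|\ge3F.
$$
Choose $t\in\{1,2\}$ with $|U(A_t)\cup U(Z_0)|\ge\frac32F$. Adversary makes $Z_t$ heavy and runs the inductive strategy in the four slots of $J$. If $v$ lies in one of them, it counts as the first move there. These slots receive at least $4F$ colors in total, all outside $U(A_t)\cup U(Z_0)$. Painter uses at least $\frac{11}2F$ colors.

This completes the induction. A deterministic MCF decoder that succeeds on all of $\mathcal P_j$ plays legally against Adversary, so it needs at least $F_j$ colors. Finally, since $1.1^{40}>45$,
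$$
\frac{F_j}{c_j}\ge\frac23\,(1.1)^j\ge\frac23\,n_j^{1/40}.\qquad∎
$$
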